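# The Spektor-Lord-Willis problem for convex particles of arbitrary known shape: confidence bands and the logarithmic worst-case rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Copies of a known convex body $K\subset\mathbb R^3$, with random sizes and isotropic orientations, are placed at the points of a Poisson process and observed through the chords they cut from a probe of length $n$. For balls, the size intensity can be unfolded at a polynomial rate. We show that this fails for general shapes, and determine what replaces it. For every $K$, and for intensities in a known Hölder ball of order $m$ with support in $[0,1]$, we construct finite-sample confidence bands on interior intervals, of width $O((\log\log n/\log n)^{2m})$. Up to a power of $\log\log n$, no better guarantee holds for all shapes: for each finite $k\ge2$ there are positively curved bodies, arbitrarily close to the ball in $C^k$, with minimax risk $(\log n)^{-2m+o(1)}$. For most convex bodies, in the sense of Baire category, the risk has this order along one sequence of experiment sizes and is polynomially small along another.

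**MSC 2020 subject classifications:** Primary 62G05, 62G15, 62G20; secondary 45Q05, 52A22.

**Keywords and phrases:** Spektor-Lord-Willis problem, Poisson inverse problem, chord length distribution, minimax risk, confidence bands, severe ill-posedness.

## 1. Introduction

An opaque medium contains particles of a common shape and of random sizes. A line probe is passed through it, the lengths of the segments lying in the particles are recorded, and the size distribution is to be recovered. For balls, this is the problem of Spektor [21] and Lord and Willis [17], or the SLW problem. Particles met in applications, such as grains in polycrystals [12], are seldom balls, and the integral equation for a general convex shape is classical [18, Ch. 16]. We ask how accurately that equation can be solved from data.

Fix a convex body $K\subset\mathbb R^3$, that is, a compact convex set with interior points. Its chord length measure on $(0,\infty)$ is
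$$\mu_K(A)=\frac1{4\pi}\int_{S^2}\int_{u^\perp}\mathbb 1\{\operatorname{length}(K\cap(y+\mathbb Ru))\in A\}\,dy\,du .$$
Let $\nu_K$ be the image of $\mu_K$ under the logarithm. The particles are independently and uniformly rotated copies of $xK$, $x\in(0,1]$. Their positions and sizes form a Poisson process with intensity $f(x)\,dx$ per unit volume, and each particle hit by the probe contributes one observed chord. For a probe of length $n$, the logarithms $Z_i$ of the chord lengths form a Poisson process with intensity $nS_Kf$, where
$$S_Kf=F*\nu_K,\qquad F(y)=e^{3y}f(e^y).\tag{1}$$
For a ball this is, up to a change of variable and a constant factor, the model of Ćmiel, Szkutnik and Wojdyła [6].

The spherical case is mildly ill-posed. Spectral and wavelet estimators with optimal rates were found in [8] and [5]. The kernel estimator of [6] attains the minimax rate $n^{-m/(2m+3)}$ in the $L^2$-norm for smoothness $m$, and comes with asymptotic confidence bands of nearly that width. For general $K$, Kiseľák and Balúchová [16] gave a Mellin inversion formula under integrability conditions. For the companion problem of planar sections, van der Jagt, Jongbloed and Vittorietti [14] proved identifiability and consistency results. We know of no earlier rate or confidence band valid for all convex shapes. Rates in deconvolution, as in [10, 1], rest on a lower bound for the Fourier transform of the error law or on a prescribed pattern of its zeros. Neither is available for $\nu_K$.

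The main contribution of this paper is the worst-case rate over shapes. With $R_n(K)$ the minimax risk in the supremum norm, defined in Section 2, we prove that, for large $n$,
$$R_n(K)\le C\Big(\frac{\log\log n}{\log n}\Big)^{2m}\ \text{ for every }K,\qquad R_n(K)\ge \frac{c}{(\log n)^{2m}(\log\log n)^{4m}}\ \text{ for a dense set of }K .$$
The dense set contains arbitrarily small $C^k$ perturbations of the ball, for any finite $k$. Thus convexity, positive curvature, finite smoothness and near-sphericity do not together imply any polynomial rate.

The lower bound is the harder part. Singularities of a chord length distribution come from double normals, as is known in small-angle scattering [23]. We show that they can be modified in an essentially arbitrary small way by corrugating the surface near finitely many short arcs. The modification is chosen so that $\hat\nu_K$ almost vanishes on long intervals around a geometric sequence of frequencies. The use of high-order zeros to obstruct deconvolution is familiar from the theory of convolution equations [9, 11]. The difficulty here is to produce them with a single convex body, on which $\nu_K$ depends nonlinearly.

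The estimator and the bands are constructed in Section 2. Section 3 deduces the lower bound from a geometric proposition, proved in Section 4. Typical shapes are treated in Section 5, and Section 6 discusses the limits of the results. Two lemmas are proved in the appendices.

## 2. The estimator and confidence bands

Fix $m,L>0$ and $I=[a,b]$ with $0<a<b<1$. Let $\mathcal F$ consist of the non-negative functions on $[0,\infty)$ that vanish on $[1,\infty)$ and have Hölder norm of order $m$ at most $L$. The norm involves $\lceil m\rceil-1$ derivatives, so $\mathcal F$ is convex and compact in the uniform topology. With $\|\cdot\|_I$ the supremum norm on $I$, put
$$R_n(K)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_I .$$
We write $\hat\phi(t)=\int e^{-itv}\phi(v)\,dv$ for Fourier transforms. Constants $c,C$ may change from line to line. Define
$$H_K^2(f_1,f_2)=\int\big(\sqrt{S_Kf_1}-\sqrt{S_Kf_2}\big)^2,\qquad \omega_K(\varepsilon)=\sup\{\|f_1-f_2\|_I: f_1,f_2\in\mathcal F,\ H_K^2(f_1,f_2)<\varepsilon\}.$$
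On $\mathcal F$ we have $H_K^2\le\|S_K(f_1-f_2)\|_1\le CH_K$.

The first proposition reduces the statistical problem to the modulus $\omega_K$. Its method is that of Donoho and Liu [7] and Juditsky and Nemirovski [15].

**Proposition 1.** *For every convex body $K$ and $n\ge2$, $R_n(K)\ge\omega_K(1/n)/(4e)$. For every $\alpha\in(0,1)$ there is a band that covers $f$ on $I$ with probability at least $1-\alpha$, for all $f\in\mathcal F$, and whose width never exceeds*
$$\omega_K\big(Cn^{-1}\log(n/\alpha)\big)+4/n,\qquad C=C(m,L).$$
*For $\alpha=1/n$, its midline $\hat f_n$ has risk at most $\omega_K(Cn^{-1}\log n)+C/n$.*

*Proof.* The Hellinger affinity of the two Poisson laws is $\exp(-nH_K^2/2)$. If $H_K^2<1/n$, the minimum of their densities has integral at least $1/(2e)$. The two-point bound gives the first claim.

Put $\varepsilon=Cn^{-1}\log(n/\alpha)$ and $\omega=\omega_K(\varepsilon)$. Choose a grid in $I$, of size polynomial in $n$, between whose neighbouring points every $f\in\mathcal F$ varies by at most $1/n$. For each grid point $x$ and each $y\in n^{-1}\mathbb Z\cap[0,L+1]$, consider
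$$\mathcal F_1=\{f\in\mathcal F:f(x)\le y\},\qquad \mathcal F_2=\{f\in\mathcal F:f(x)\ge y+\omega+1/n\},$$
provided both sets are non-empty. For bounded Borel $\phi$, the expression
$$\int(e^\phi-1)S_Kf_1+\int(e^{-\phi}-1)S_Kf_2$$
is convex in $\phi$, and affine and continuous in $(f_1,f_2)\in\mathcal F_1\times\mathcal F_2$. Its infimum over $\phi$ is $-H_K^2(f_1,f_2)\le-\varepsilon$. By the minimax theorem [20], there is a $\phi$ for which the maxima $a_1,a_2$ of the two integrals satisfy $a_1+a_2\le-\varepsilon/2$.

Reject $\mathcal F_1$ if $\sum_i\phi(Z_i)\ge n(a_1-a_2)/2$, and reject $\mathcal F_2$ otherwise. Since $\mathbb E\exp\sum\phi(Z_i)=\exp\{n\int(e^\phi-1)S_Kf\}$, Markov's inequality bounds both error probabilities by $e^{-n\varepsilon/4}$. For large $C$, the true $f$ survives all the tests with probability at least $1-\alpha$. Two survivors differ by at most $\omega+2/n$ at every grid point. The envelope of the survivors, taken to be zero if there are none, is the required band. ∎

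**Theorem 1.** *For every convex body $K$ and $n\ge3$, the maximal risk of $\hat f_n$ over $\mathcal F$ and, for $\alpha\ge1/n$, the width of the band are at most*
$$C(\log\log n/\log n)^{2m}.$$
*The constant depends only on $m,L,I$, an upper bound for the diameter of $K$ and a lower bound for its volume.*

*Proof.* Let $d=\operatorname{diam}K$ and $\mathcal M(s)=\|\mu_K\|^{-1}\int(r/d)^s\mu_K(dr)$, so that $|\mathcal M|\le1$ for $\operatorname{Re}s\ge0$. For $q\ge4$, the chord power formula [18, Ch. 14] reads
$$\int r^q\mu_K(dr)=\frac{q(q-1)}{4\pi}\int_K\int_K|X-Y|^{q-4}\,dX\,dY .$$
Let $[P,Q]$ be a diameter. Restrict $X$ to $P+(K-P)/q$ and $Y$ to $Q+(K-Q)/q$. Then $|X-Y|\ge(1-2/q)d$, whence
$$\mathcal M(q)\ge cq^{-4}.\tag{2}$$

Suppose $H_K^2(f_1,f_2)<\varepsilon$. Let $G=F_1-F_2$, in the notation of (1), and $\tilde G(s)=\int e^{sy}G(y)\,dy$. Then
$$|\tilde G|\le C,\qquad|\tilde G\mathcal M|\le C\sqrt\varepsilon\qquad(\operatorname{Re}s\ge0).\tag{3}$$
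For fixed $\sigma\ge0$, the function $e^{\sigma y}G(y)$ has bounded Hölder norm. Convolve it with a Schwartz kernel of bandwidth $1/T$ whose Fourier transform is supported in $[-T,T]$ and equals one near zero. This gives
$$\|f_1-f_2\|_I\le CT^{-m}+C\int_{-T}^T|\tilde G(\sigma+it)|\,dt.\tag{4}$$

We use twice the inequality
$$\log|\Phi(\sigma+it)|\le\frac1\pi\int\frac{\sigma\log|\Phi(iv)|}{\sigma^2+(v-t)^2}\,dv,\tag{5}$$
valid for bounded holomorphic $\Phi$ in the right half-plane that are continuous up to the boundary. Put $\lambda=\log(1/\varepsilon)$ and $T=\kappa(\lambda/\log\lambda)^2$, with $\kappa\le1$ to be chosen. Applied to $\mathcal M$ at the real point $T$, inequalities (5) and (2) give
$$\int_{-2T}^{2T}\log\frac1{|\mathcal M(iv)|}\,dv\le CT\log T .$$
Hence $E=\{|v|\le2T:|\mathcal M(iv)|<\varepsilon^{1/4}\}$ has measure at most $\ell:=C_1\kappa\lambda/\log\lambda$, with $C_1$ independent of $\kappa$. For small $\varepsilon$, $1\le\ell\le T$.

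If $|t|\le T$, the set $[t-\ell,t+\ell]\setminus E$ has length at least $\ell$. It therefore has mass at least $1/(2\pi\ell)$ under the Poisson kernel at $1+it$. On this set $|\tilde G(iv)|\le C\varepsilon^{1/4}$, by (3). So (5) yields
$$|\tilde G(1+it)|\le Ce^{-\lambda/(8\pi\ell)}=C\lambda^{-1/(8\pi C_1\kappa)}\le CT^{-m-1}$$
for small $\kappa$. By (4), $\omega_K(\varepsilon)\le C(\log\lambda/\lambda)^{2m}$, and Proposition 1 completes the proof. ∎

The theorem also holds for the planar sections of [14], observed over an area $n$. The logarithms of the square roots of the section areas then obey (1), with $e^{2y}$ in place of $e^{3y}$ and another measure in place of $\nu_K$, so only (2) needs checking. Shrink a section of maximal area by the factor $1-1/q$ towards an interior point of $K$. It stays in $K$ under all rigid motions of size $c/q$. The planes so obtained have measure at least $cq^{-3}$, which gives $\mathcal M(q)\ge cq^{-3}$.

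## 3. Lower bounds

Let $M_0=1$ and $M_k=\prod_{j=1}^kj^2\log^4(ej)$. Then
$$c^k\big(k\log^2(ek)\big)^{2k}\le M_k\le\big(k\log^2(ek)\big)^{2k}.$$

**Proposition 2.** *Fix an integer $k_0\ge2$. Let $\mathcal B$ be the set of convex bodies with $C^{k_0}$ boundary of positive curvature for which $\int e^{-z}\nu_K(dz)<\infty$ and, for some $C$ and $\Lambda\ge2$,*
$$|\hat\nu_K(T+s)|\le C^{k+1}M_kT^{-k}\Big(1+\frac{|s|^k}{k!}\Big)\qquad\text{for all }s\in\mathbb R,\ k\ge1,\ T\in\{1,\Lambda,\Lambda^2,\dots\}.\tag{6}$$
*Then $\mathcal B$ is dense in the Hausdorff metric, and contains bodies arbitrarily close to the unit ball in $C^{k_0}$.*

The proof occupies Section 4. The bodies do not depend on $m$, $L$ or $I$.

**Theorem 2.** *For every $K\in\mathcal B$ there is $c>0$ such that, for all large $n$,*
$$4e\,R_n(K)\ge\omega_K(1/n)\ge c(\log n)^{-2m}(\log\log n)^{-4m}.$$
*In particular, $R_n(K)=(\log n)^{-2m+o(1)}$.*

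*Proof.* Take a smooth $\chi$, supported in the interior of $\log I$ and equal to one on a subinterval. Convolve it $k$ times with the uniform density on $[-\eta/k,\eta/k]$ and call the result $\chi_k$ (cf. [13, Sec. 1.4]). For a small fixed $\eta$, the functions $\chi_k$ are supported in $\log I$, equal one on a fixed interval, and are bounded in each $C^j$ uniformly in $k$. Also $|\hat\chi_k(s)|\le|\hat\chi(s)|\min\{1,(k/(\eta|s|))^k\}$, so
$$\int|\hat\chi_k(s)|\,(1+|s|^k/k!)\,ds\le C^{k+1}.$$

Fix $f_1\in\mathcal F$, positive on $I$ and with Hölder norm at most $L/2$. Put
$$G(y)=c_0T^{-m}\chi_k(y)\cos(Ty),\qquad f_2(x)=f_1(x)+x^{-3}G(\log x).$$
For small $c_0$, $f_2\in\mathcal F$ for all $k$ and $T\ge1$. For large $T$, $\|f_1-f_2\|_I\ge cT^{-m}$. If $T$ is a power of $\Lambda$, Fourier inversion and (6) give
$$\|G*\nu_K\|_\infty\le C_2^{k+1}M_kT^{-k}.$$

Choose $k=\lceil2\log n\rceil$, and let $T$ be the least power of $\Lambda$ exceeding $eC_2k^2\log^4(ek)$. The last bound is then at most $C_2n^{-2}$. The function $G*\nu_K$ vanishes to the right of $\log\operatorname{diam}K$. Its $L^1$-norm on $(-\infty,-2\log n]$ is $O(n^{-2})$, by the exponential moment of $\nu_K$. Hence
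$$H_K^2(f_1,f_2)\le\|G*\nu_K\|_1\le Cn^{-2}\log n<1/n.$$
Since $T\asymp(\log n)^2(\log\log n)^4$, the claims follow from Proposition 1 and Theorem 1. ∎

The two functions are also at $L^2$-distance of order $T^{-m}$, and both can be supported inside $(0,1)$. So the same lower bound holds for the $L^2$-norm over the Sobolev classes used in [6].

## 4. Construction of the shapes

We write $\Phi\in\mathcal C$ if all derivatives of $\Phi$ of order $k$ are bounded by $C^{k+1}M_k$, for every $k\geq0$. The Gevrey class $\mathcal G^s$ is defined in the same way with $k!^s$, so $\mathcal G^{3/2}\subset\mathcal G^2\subset\mathcal C$. The sequence $m_k=M_k/k!$ is log-convex, $m_0=m_1=1$, and $M_{k+1}\le C^{k+1}M_k$. In particular,
$$\binom kjM_jM_{k-j}\le M_k,\qquad m_jm_{k_1}\cdots m_{k_j}\le m_{k_1+\dots+k_j}\quad(k_i\ge1).\tag{7}$$

The following facts are standard. All three classes are stable under differentiation, products, composition and the inverse function theorem, with constants depending only on those of the data [2, Sec. 4]. Consequently the usual proof of the Morse lemma with parameters works in $\mathcal G^{3/2}$. This class contains partitions of unity [13, Sec. 1.4], and all cut-offs below belong to it. A $\mathcal G^2$ function on a compact box extends to a compactly supported $\mathcal G^2$ function [4].

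Call a finite signed measure *negligible* if its Fourier transform is bounded by $C^{k+1}M_k|t|^{-k}$ for all $k$. Fix an even $p\ge\max(4,k_0+1)$, and put $\gamma=1/p$ and $D=v\,d/dv$. Let $\mathcal A$ be the set of real functions $g$ that vanish on $(-\infty,0]$ and satisfy
$$|D^kg(v)|\le C^{k+1}M_k\min(v^\gamma,v^{-3})\qquad(v>0,\ k\ge0).$$
In such bounds, $D^k$ may be replaced by $(D+1)^k$ or by $v^k(d/dv)^k$.

We start from a body whose chord measure has finitely many singularities of class $\mathcal A$ (Lemmas 1–3). We then show that they can be perturbed freely (Lemma 4), and choose the perturbation (Lemma 5).

For a smooth, positively curved body with support function $h$, let $\mathbf x(u)$ be the boundary point with outer normal $u$, and let $B(u)=h(u)+h(-u)$ be the width. With $\nabla$ the gradient on $S^2$,
$$\mathbf x(u)-\mathbf x(-u)=B(u)u+\nabla B(u).\tag{8}$$
Thus the critical points of $B$ correspond to *double normals*, the chords that are normal to the surface at both ends.

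**Assumption 1.** *The body $K_0$ has a $\mathcal G^{3/2}$ boundary of positive curvature, and:*

*(a) The critical set of $B$ consists of finitely many nondegenerate points and finitely many disjoint closed curves. Along each curve, $B=c+\sigma x_1^p$ in local $\mathcal G^{3/2}$ coordinates, with $\sigma=\pm1$. We call $(c,\sigma)$ the type of the curve.*

*(b) If $\sigma(B-c)$ takes positive values arbitrarily close to a critical point of level $c$, then some curve has type $(c,\sigma)$.*

*(c) For each type $(c_i,\sigma_i)$ one can choose $u_i$ on a curve of that type, with $u_i\ne\pm u_j$ for $i\neq j$, as follows. Put $P_i=\mathbf x(u_i)$ and $Q_i=\mathbf x(-u_i)$, and let $t_i$ be the tangent at $P_i$ to the image of the curve under $\mathbf x$. Then:*

- *both radii of curvature at $Q_i$ are smaller than $c_i$;*
- *there is no $Y\in\partial K_0\setminus\{P_i,Q_i\}$ for which $Y-P_i$ is normal at $Y$ and perpendicular to $t_i$;*
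- *for $i\ne j$, $P_i-P_j$ is not perpendicular to both $t_i$ and $t_j$.*

The curves will carry the corrugations. Condition (c) prevents the corrugations from creating new singularities of the chord measure. The next lemma is proved in Appendix A.

**Lemma 1.** *Bodies satisfying Assumption 1 are dense in the Hausdorff metric, and some of them are arbitrarily close to the unit ball in $C^\infty$.*

Parametrizing a line by its two boundary points gives, with $\mathbf n$ the outer normal,
$$\int\varphi\,d\nu_K=\frac1{4\pi}\int_{\partial K}\int_{\partial K}\varphi(\log|X-Y|)\,\frac{\langle X-Y,\mathbf n_X\rangle\langle Y-X,\mathbf n_Y\rangle}{|X-Y|^4}\,dX\,dY.\tag{9}$$
For a $C^2$ surface the fraction is bounded, so $\int e^{-z}\nu_K(dz)<\infty$.

Call a $C^2$ chart $X(x_1,x_2)$ around $0$ *admissible* if $X$ and its partial derivatives of orders one and two belong to $\mathcal C$ as functions of $(\log|x_1|,x_2)$, on each side of $x_1=0$. Every $\mathcal G^{3/2}$ chart is admissible.

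**Lemma 2.** *Insert in (9) a cut-off in admissible coordinates $x$ for $X$ and $y$ for $Y$. The resulting measure is negligible in each of the following cases:*

*(i) on the support, $X\ne Y$ and $\partial|X-Y|/\partial x_2\ne0$;*

*(ii) the two charts coincide and the support lies in $\{|x|,|y|\le\eta\}$, where $\eta>0$ depends only on the $C^2$ norm of the chart and a lower bound for its differential.*

*Proof.* In case (i), fix $x_1$ and $y$, replace the variable $x_2$ by $\log|X-Y|$, and integrate by parts $k$ times in the Fourier transform.

In case (ii), write $(x_1,y_1,y_2-x_2)=e^s\vartheta$ with $\vartheta\in S^2$, and fix $x_2$ and $\vartheta$. The direction of $y-x$ is then fixed, and each point of the segment $[x,y]$ has the form $(e^sa_1,x_2+e^sa_2)$ with $|a_1|,|a_2|\le1$. Evaluated at such points, the first and second derivatives of the chart belong to $\mathcal C$ as functions of $s$, uniformly in the fixed quantities. By Taylor's formula with integral remainder, so do $|X-Y|/|x-y|$ and the fraction in (9), and so do the area elements and the cut-off.

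The phase is
$$\log|X-Y|=s+\mathrm{const}+\log(|X-Y|/|x-y|).$$
Its derivative in $s$ is $1+O(\eta)\ge1/2$. Take the phase as the new variable and integrate by parts $k$ times. The Jacobian $e^{3s}$ gives integrability at $s=-\infty$. ∎

We also need a remark on circular means. If $A_0(x,y)\in\mathcal G^{3/2}$ has compact support in $y\in\mathbb R^2$, then
$$\int\varphi(|y|^2)A_0(x,y)\,dy=\int_0^\infty\varphi(\tau)\overline{A_0}(x,\tau)\,d\tau,\qquad\overline{A_0}\in\mathcal G^2,\quad\overline{A_0}(x,0)=\pi A_0(x,0).\tag{10}$$
Here $\overline{A_0}$ is $\pi$ times the mean over the circle $|y|^2=\tau$. Green's formula gives $\partial_\tau\overline{A_0}(x,\tau)=\frac14\int_0^1\overline{\Delta_yA_0}(x,\lambda\tau)\,d\lambda$. By induction, $|\partial_\tau^k\overline{A_0}|\le\pi\|\Delta_y^kA_0\|_\infty/(4^kk!)$. The same holds after differentiation in $x$, and $(2k)!^{3/2}/k!\le C^kk!^2$, which proves (10). We always extend $\overline{A_0}$ to a $\mathcal G^2$ function with compact support in $\tau\in\mathbb R$.

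**Lemma 3.** *Under Assumption 1 there are compactly supported $g_i\in\mathcal A$ such that*
$$\nu_{K_0}-\sum_ig_i\big(\sigma_i(z-\log c_i)\big)\,dz$$
*is negligible.*

*Proof.* By a partition of unity and Lemma 2, it suffices to consider a cut-off near one double normal, of length $c$. Use the line coordinates $(u,y)$. For fixed $u$, the chord length is a function of $y$ with negative definite Hessian. Its maximum is $r(u)$, the radial function of $K_0-K_0$. The Morse lemma brings the logarithm of the chord length to the form $\log r(u)-|y|^2$.

Parametrize $\partial(K_0-K_0)$ by its normal. By (8), $r$ becomes $(B^2+|\nabla B|^2)^{1/2}$. At a nondegenerate critical point this function has Hessian $c^{-1}\nabla^2B\,(c+\nabla^2B)$, which has the signature of $\nabla^2B$ because $c+\nabla^2B>0$. Along a critical curve it equals $c+\sigma x_1^p(1+O(x_1^{p-2}))$. So in suitable coordinates $x$, the function $q=\log(r/c)$ is a nondegenerate quadratic form or equals $\sigma x_1^p$. It is homogeneous of degree $\kappa\in\{2,p\}$ and takes the same signs as $B-c$ does near the critical point.

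By (10), the density of our piece at $z=\log c+v$ is $\int_{q>v}A(x,v)\,dx$, with $A\in\mathcal G^2$ of compact support. Subtract the negligible function $\int_{q>0}A(x,v)\,dx$. For $v>0$ there remains
$$g(v)=-\int_{0<q\le v}A(x,v)\,dx .$$
By homogeneity, $D^kg$ is the same integral with $A$ replaced by $\partial_s^k[e^{2s/\kappa}A(e^{s/\kappa}x,e^sv)]_{s=0}$. This is bounded by $C^{k+1}M_k$, and the domain of integration meets its support in a set of area $O(v^\gamma)$. Hence $g\in\mathcal A$. Moreover $g=0$ unless $q$ takes positive values, in which case $(c,+1)$ is one of the types, by (b). The side $v<0$ is treated in the same way. ∎

**Lemma 4.** *Under Assumption 1 there is $\varepsilon>0$ with the following property. If $\tilde g_i\in\mathcal A$ and $|\tilde g_i|+|D\tilde g_i|\le\varepsilon v^\gamma$, then there are convex bodies $K$, arbitrarily close to $K_0$ in $C^{p-1}$, for which*
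$$\nu_K-\nu_{K_0}-\sum_i\tilde g_i\big(\sigma_i(z-\log c_i)\big)\,dz$$
*is negligible.*

*Proof.* We modify the surface near each $P_i$, and omit the index.

*Step 1: the new surface.* By (c), $Q$ is a nondegenerate local maximum of the distance from $P$ on $\partial K_0$. For $X\in\mathbb R^3$ near $P$, let $Y(X)$ be the nearby maximum of the distance from $X$, and put $\ell(X)=|X-Y(X)|$. Writing $Y(X)=\mathbf x(-u)$, we have $X=\mathbf x(-u)+\ell u$. The curvature condition in (c) shows that $(u,\ell)$ are coordinates near $P$.

By (8), $X-\mathbf x(u)=(\ell-B(u))u-\nabla B(u)$. For $X\in\partial K_0$, the normal component of this vector is at most quadratic in the tangential one, so $\ell=B+O(|\nabla B|^2)$. By (a), we can therefore replace $u$ by coordinates $(x_1,x_2)$ such that, with $x_3=\sigma\log(\ell/c)$, the surface $\partial K_0$ is $x_3=x_1^p$.

Let $\Gamma=\{x_1=x_3=0,\ |x_2|\le\eta\}$. Take these arcs so short that they are disjoint, no chord of an arc is perpendicular to that arc, and (c) holds at all their points, with $Y(X)$ in place of $Q$. This is possible by compactness: normal chords have lengths bounded below, and $Y(X)$ is the only critical point near $Q$. Shortening the arcs further, choose a cut-off $\psi$ on $\partial K_0$ that equals one near $Y(\Gamma)$ and vanishes near all the arcs. We require that, on its support, the Morse lemma gives $\log|X-Y|=\log\ell(X)-|y|^2$ for $X$ near $\Gamma$.

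Fix a non-zero cut-off $0\le\chi\le1$ supported in $(-\eta,\eta)$. Suppose $\xi$ is a function on $(0,\infty)$ with
$$\xi=0\text{ on }[\delta,\infty),\qquad|\xi|+|D\xi|\le\gamma/4,\qquad|D^k\xi|\le C^{k+1}M_k,\tag{11}$$
where $C$ does not depend on $\delta$. Replace the half $x_1=x_3^\gamma$ of the surface by
$$x_1=x_3^\gamma\big(1+\chi(x_2)\xi(x_3)\big).$$
Here $\partial\log x_1/\partial\log x_3\ge\gamma/2$. By the inverse function theorem, the new half is $x_3=x_1^pU(\log x_1,x_2)$, with $U\in\mathcal C$ uniformly in $\delta$. So $(x_1,x_2)$ is an admissible chart, and the change of the surface is $O(\delta^\gamma)$ in $C^{p-1}$. For small $\delta$, the new surface bounds a positively curved convex body $K$. We identify $\partial K$ with $\partial K_0$ through $(x_1,x_2)$.

*Step 2: localization.* Let $\psi^0$ be a cut-off with small support, equal to one near $\Gamma$. In (9), separate the parts with weights $\psi^0(X)\psi(Y)+\psi(X)\psi^0(Y)$, one for each arc. The remaining weight vanishes near every double normal with an end on an arc. Consider a pair $(X,Y)$ in its support.

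- If neither point is on an arc, a neighbourhood of the pair is unaffected for small $\delta$.
- If $X=Y$ is on an arc, Lemma 2(ii) applies.
- If $X\neq Y$ and at least one point is on an arc, then by the choice of the arcs the distance has a non-zero derivative, either along an arc or at a point lying on no arc. This persists for small $\delta$, so Lemma 2(i) applies.

A finite partition of unity, chosen before $\delta$, shows that the remaining weight contributes a negligible measure to $\nu_K-\nu_{K_0}$.

*Step 3: the main term.* The separated part of $\int\varphi\,d(\nu_K-\nu_{K_0})$ is the difference of the fluxes, through the two surfaces, of
$$V(X)=\frac1{2\pi}\int\psi(Y)\varphi(\log|X-Y|)\frac{(X-Y)\langle Y-X,\mathbf n_Y\rangle}{|X-Y|^4}\,dY .$$
It thus equals $\int(\mathbb 1_K-\mathbb 1_{K_0})\operatorname{div}V$. The fraction is a field parallel to $X-Y$ and homogeneous of degree $-2$, hence divergence-free. By (10),
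$$\operatorname{div}V\,dX=\Big[\frac1{2\pi}\int\psi(Y)\varphi'(\log|X-Y|)\frac{\langle Y-X,\mathbf n_Y\rangle}{|X-Y|^4}\,dY\Big]dX=\Big[\int_0^\infty\varphi'(\log c+\sigma x_3-\tau)A(x,\tau)\,d\tau\Big]dx,$$
with $A\in\mathcal G^2$ and $A(x,0)>0$. Integration over $x_1$ and $x_2$ turns the separated part into
$$\int_0^\delta\int_0^\infty\varphi'(\log c+\sigma w-\tau)\,w^\gamma\,W(w^\gamma,\xi(w),\tau)\,d\tau\,dw,$$
where
$$W(s,\xi,\tau)=-\sigma\int\int_0^{\chi(x_2)\xi}A\big(s(1+\lambda),x_2,s^p,\tau\big)\,d\lambda\,dx_2 .$$
Note that $W\in\mathcal G^2$, $W(s,0,\tau)=0$, and $W(0,\xi,0)=w_0\xi$ with $w_0\ne0$.

Integrate by parts in $\tau$. The density at $z=\log c+\sigma v$ then consists of a boundary term and an integral over $\{w>0:\sigma(w-v)>0\}$. If $\sigma=1$, subtract the same integral over all $w>0$, which is a compactly supported $\mathcal G^2$ function of $v$. For either sign, up to a negligible term, the density vanishes for $v\le0$ and equals
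$$E(v)=v^\gamma W(v^\gamma,\xi(v),0)-\sigma\int_0^vw^\gamma W_\tau\big(w^\gamma,\xi(w),\sigma(w-v)\big)\,dw\tag{12}$$
for $v>0$. Substituting $w=\lambda v$ gives
$$E=w_0v^\gamma(\xi+\mathcal N\xi),\qquad\mathcal N\xi(v)=v^\gamma\int_0^1\Phi_\lambda\big(v^\gamma,\xi(v),\xi(\lambda v)\big)\,d\lambda,\tag{13}$$
where
$$w_0\Phi_\lambda(s,\xi,\xi')=\frac{W(s,\xi,0)-W(0,\xi,0)}s-\sigma s^{p-1}\lambda^\gamma W_\tau\big(\lambda^\gamma s,\xi',\sigma(\lambda-1)s^p\big).$$
The functions $\Phi_\lambda$ belong to $\mathcal G^2$ near the origin, uniformly in $\lambda\in[0,1]$.

*Step 4: solving $E=\tilde g$.* Put $\xi_0=\tilde g/(w_0v^\gamma)$. On $(0,\delta_0]$ use the norm
$$\|\xi\|=\sum_{k\ge0}\rho^k\sup|D^k\xi|/M_k,\qquad0<\rho\le1.$$
It is submultiplicative by (7), and $\|v^\gamma\|\le2\delta_0^\gamma$. Faà di Bruno's formula and (7) give
$$\|\Phi_\lambda(\xi_1,\xi_2,\xi_3)\|\le\sum_{j\ge0}C^{j+1}\big(\|\xi_1\|+\|\xi_2\|+\|\xi_3\|\big)^j .$$
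So there is $\eta_0>0$, depending only on $K_0$, such that $\|\mathcal N\xi\|\le C\delta_0^\gamma$ whenever $\|\xi\|\le\eta_0$ and $\delta_0$ is small.

Take $\varepsilon\le|w_0|\eta_0/4$, and then $\rho$ so small that $\|\xi_0\|\le\eta_0/2$. Finally take $\delta_0$ so small that $C\delta_0^\gamma\le\min(\eta_0/2,\rho\varepsilon)$ and $\mathcal N$ is a contraction in the supremum norm. The ball $\|\xi\|\le\eta_0$ is closed under uniform convergence, so $\xi=\xi_0-\mathcal N\xi$ has a solution in it. This solution satisfies $|\xi|+|D\xi|\le C\varepsilon$, with $C$ depending only on $K_0$.

Multiply it by $\zeta(v/\delta)$, where $\delta\le\delta_0/2$ and $\zeta$ is a fixed cut-off equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. For small $\varepsilon$ the product satisfies (11). Since $E(v)$ depends only on the values of $\xi$ in $(0,v]$, we still have $E=\tilde g$ for $v\le\delta/2$. By (13), $E\in\mathcal C$ on $[\delta/4,2\delta]$. By (12), $E$ is in $\mathcal G^2$ and has bounded support on $[\delta,\infty)$. Thus the $k$th derivative of $E-\tilde g$ has $L^1$-norm at most $C^{k+1}M_k$, and $E-\tilde g$ is negligible. ∎

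The last ingredient is proved in Appendix B.

**Lemma 5.** *Let $g\in\mathcal A$ have compact support, and let $\varepsilon>0$. For every sufficiently large $\Lambda$ there is $\tilde g\in\mathcal A$ with $|\tilde g|+|D\tilde g|\le\varepsilon v^\gamma$ and*
$$\big|\widehat{g+\tilde g}(t)\big|\le C^{k+1}\frac{M_k}{k!}\Big|\frac{|t|}T-1\Big|^k\qquad(t\in\mathbb R,\ k\ge1,\ T\in\{1,\Lambda,\Lambda^2,\dots\}).$$

*Proof of Proposition 2.* Take $K_0$ from Lemma 1 and the functions $g_i$ from Lemma 3. Apply Lemma 5 to each $g_i$, with a common $\Lambda$ and with the $\varepsilon$ of Lemma 4. Lemma 4 gives bodies $K$, arbitrarily close to $K_0$ in $C^{k_0}$, for which
$$\Big|\hat\nu_K(t)-\sum_jc_j^{-it}\,\widehat{g_j+\tilde g_j}(\sigma_jt)\Big|\le C^{k+1}M_k|t|^{-k}.$$
This proves (6) for $|s|\le T/2$. For $|s|>T/2$, use $|\hat\nu_K|\le C\le C(2|s|/T)^k$ and $M_k\ge k!$. The moment condition was noted after (9). ∎

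## 5. Typical shapes

Shapes with a polynomial rate are dense as well. A crude bound is enough for our purpose.

**Proposition 3.** *If $K$ has an analytic boundary of positive curvature and its width is a Morse function, then $\omega_K(\varepsilon)\le C\varepsilon^{m/(2m+6)}$.*

*Proof.* Express $\mathcal M(\sigma+it)$, for a fixed $\sigma>0$, by (9). The proof of Lemma 2 tolerates the extra factor $|X-Y|^\sigma$, so only the double normals matter. By the proof of Lemma 3, they are nondegenerate critical points of the phase, which depends on four variables. If their lengths are $c_j$, stationary phase [13, Th. 7.7.5] gives
$$\mathcal M(\sigma+it)=t^{-2}\sum_ja_j(c_j/d)^{\sigma+it}+o(t^{-2}),\qquad t\to\infty,$$
with $a_j\ne0$ independent of $\sigma$. The terms with $c_j=d$ come from maxima, so their coefficients have a common argument. They dominate the sum when $\sigma$ is large. Choose such a $\sigma$ that is not the real part of a zero of $\mathcal M$. Then $|\mathcal M(\sigma+it)|\ge c(1+|t|)^{-2}$ for all $t$. By (3) and (4), $\omega_K(\varepsilon)\le C(T^{-m}+\sqrt\varepsilon\,T^3)$, and it remains to optimize over $T$. ∎

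The convex bodies form a Baire space under the Hausdorff metric.

**Theorem 3.** *Fix $m,L,I$. For every $K$ outside a meagre set, each of the inequalities*
$$R_n(K)\ge(\log n)^{-2m}(\log\log n)^{-5m},\qquad R_n(K)\le n^{-m/(2m+7)}$$
*holds for infinitely many $n$.*

*Proof.* Let $K'\to K$. For almost every line, the chord length converges, and so does the indicator that the line meets the body. Translation is continuous in $L^1$, so $\|S_{K'}f-S_Kf\|_1\to0$, uniformly on the compact set $\mathcal F$. Hence
$$\omega_K(\varepsilon)\le\liminf\omega_{K'}(\varepsilon)\le\limsup\omega_{K'}(\varepsilon)\le\omega_K(2\varepsilon).$$
Fix $n_0$. By Theorem 2 and Proposition 1, each $K\in\mathcal B$ has a neighbourhood on which the first inequality holds for some $n\ge n_0$. By Propositions 1 and 3, the same is true of the second inequality and the bodies of Proposition 3. Both families are dense (for the second, see Appendix A). Intersect the resulting dense open sets over $n_0$. ∎

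## 6. Discussion and conclusions

Convexity alone guarantees that sizes can be unfolded with error $(\log n)^{-2m+o(1)}$, and it guarantees no more. For a typical convex body, the SLW problem has no degree of ill-posedness in the usual sense. The exponent $2m$ has a simple origin. Chords of nearly maximal length are only polynomially rare, so $\hat\nu_K$ cannot be as small as $e^{-\ell}$ on an interval of length $\ell$ around $T$ unless $\ell\le T^{1/2+o(1)}$. Proposition 2 shows that convex bodies reach this limit. A similar square root governs the multiplicity of zeros of polynomials with bounded coefficients [3].

Some restrictions should be kept in mind. The upper and lower bounds differ by the factor $(\log\log n)^{6m}$. The bodies in Theorem 2 have any prescribed finite smoothness, but we have not constructed a $C^\infty$ example. That theorem is asymptotic, and for a body very close to the ball its effect may appear only at very large $n$. It makes no claim about particular grain models. The bands require $K$, $m$ and $L$ to be known, and we have not studied their computation. Finally, for planar sections we have proved only the upper bound.

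## Appendix A: Proof of Lemma 1

A smooth $h$ on $S^2$ is the support function of a positively curved body exactly when $\mathcal R=\nabla^2h+h\,\mathrm{Id}$ is positive definite. The eigenvalues of $\mathcal R$ are the radii of curvature [19, Sec. 2.5], and
$$\mathcal R(u)+\mathcal R(-u)=\nabla^2B(u)+B(u)\,\mathrm{Id}.\tag{14}$$
We use two devices.

*Slow cut-offs.* For each $\eta>0$ there are cut-offs $\lambda:\mathbb R^2\to[0,1]$, equal to one near $0$ and with arbitrarily small support, such that $|x||\nabla\lambda|+|x|^2|\nabla^2\lambda|\le\eta$. It suffices to take a slowly changing function of $\log|x|$. For a quadratic form $q$,
$$\nabla(\lambda q)=\lambda\nabla q+O(\eta|x|),\qquad\nabla^2(\lambda q)=\lambda\nabla^2q+O(\eta).$$

*Insertion of circles.* Let a $\mathcal G^{3/2}$ Morse function have finitely many critical points, including a local extremum. In Morse coordinates it is radial on a disc around that extremum. Choose $\Theta$ larger than its absolute value on this disc and at all critical points. Inside the disc, replace the radial profile by one with a nondegenerate maximum $\Theta$ at the centre, and otherwise with extrema of order $p$ as its only critical points. Let these be maxima at level $\Theta$, minima at level $-\Theta$, and both a maximum and a minimum at each of the remaining critical levels of the function. This is arranged by letting the profile oscillate between $\pm\Theta$ sufficiently often. The new function has properties (a) and (b).

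*Density.* Smooth, positively curved bodies whose width is a Morse function are dense; take one. From each antipodal pair of critical points select one, $u_0$, and write $c=B(u_0)$, $P=\mathbf x(u_0)$, $Q=\mathbf x(-u_0)$.

First add to $h$ the odd function that equals $-(1-\eta')\lambda q$ near $-u_0$, where $\nabla^2q=\mathcal R(-u_0)$ and $0<\eta\ll\eta'\ll1$. The width is unchanged. Up to arbitrarily small errors, $\mathcal R(-u)$ is multiplied by $1-(1-\eta')\lambda$, and by (14) $\mathcal R(u)$ gains what $\mathcal R(-u)$ loses. We may thus assume $0<\mathcal R(-u_0)<c$.

The function $Y\mapsto|P-Y|^2$ is now nondegenerate at $P$ and $Q$, and is not critical at the ends of other double normals. A generic $C^\infty$-small perturbation of the surface, away from the ends of all double normals, makes it a Morse function for every $P$. All properties obtained so far are open in $C^\infty$, so we may also take $h$ analytic.

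Next change $h$ near $u_0$ only. In Morse coordinates, $B=c+q(x)$ for a quadratic form $q$. Fix a function $\Psi$ on $\mathbb R^2$ that equals $q$ outside a compact set and has properties (a) and (b). To obtain it, insert circles in a Morse function that equals $q$ outside a compact set and has a local extremum. Replace $q$ by $(1-(1-\eta')\lambda)q$, which creates no critical points when $\eta\ll\eta'$. Near $0$ this function is $\eta'q$; replace it there by $\eta'r^2\Psi(x/r)$, with $r$ small. By (14), the new $\mathcal R(u)$ is arbitrarily close to the segment joining $\mathcal R(u_0)$ and $c\,\mathrm{Id}-\mathcal R(-u_0)$, so it is positive definite. Properties (a), (b) and the curvature condition in (c) now hold. As the supports of the changes shrink, the surfaces and their normals converge uniformly to those of the analytic body, and the surface near each $Q$ is unchanged.

It remains to choose the points. On the analytic body, finitely many $Y\ne P,Q$ have a normal passing through $P$. Fix a tangent direction $t$ at $P$ that is perpendicular to none of these vectors $Y-P$, and to none of the vectors $P'-P$ leading to the other selected endpoints. This is possible because none of these vectors is normal at $P$. Each closed curve near $P$ has an open arc on which its tangent is close to $\pm t$, around a maximum of the coordinate along $\mathbf n_P\times t$. By the convergence just noted, points of these arcs satisfy the second condition in (c). They also satisfy the third when they lie near different endpoints.

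Near a common $P$, choose the points one at a time. Given $P_j$, the points of another arc that violate the third condition form a closed set. If this set contained a subarc, that subarc would lie in the plane through $P_j$ perpendicular to $t_j$, and on a sphere centred at $P_j$. But the plane cuts the surface near $P$ in a curve of small slope, which meets such a sphere at most twice. So the violating set is nowhere dense and can be avoided.

*Bodies near the ball.* Insert circles in a Morse function on the projective plane, obtaining an even function $\Psi$ on $S^2$, and take $h=1+\eta\Psi$. Choose the $u_i$ as in the last paragraph, for the unit sphere. For small $\eta$, the third condition in (c) persists, the radii of curvature are close to $1$, the $c_i$ are close to $2$, and $|P_i-Y|^2$ has only the critical points $P_i$ and $Q_i$. ∎

## Appendix B: Proof of Lemma 5

*Step 1: a one-sided kernel with vanishing moments.* We adapt the kernel of Stein's extension theorem [22, Ch. VI, §3.2]. For $z\notin[1,\infty)$, put $\zeta=\sqrt{1-z}$ and $\mathcal E(z)=\exp\{-\zeta/\log(e+\zeta)\}$. For large $\zeta$ with $\operatorname{Re}\zeta\ge0$,
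$$\operatorname{Re}\frac\zeta{\log(e+\zeta)}=\frac{\operatorname{Re}\zeta\,\log|e+\zeta|+\operatorname{Im}\zeta\,\arg(e+\zeta)}{|\log(e+\zeta)|^2}\ge\frac{c|\zeta|}{\log^2|\zeta|}.$$
Define $\theta_0(v)=\operatorname{Im}\mathcal E(v+i0)/(\pi v\,\mathcal E(0))$ on $[1,\infty)$. The last bound gives $\int v^k|\theta_0|\le C^{k+1}M_k$. Integrating $z^{k-1}\mathcal E(z)$ around the cut gives $\int\theta_0=1$, and $\int v^k\theta_0=0$ for $k\ge1$.

Let $\varpi\in\mathcal G^2$ be a probability density on $\mathbb R$ supported in $[0,1]$. For large $J$, put
$$\theta(v)=\frac1{Jv}\int\theta_0(w)\,\varpi\big(J^{-1}\log(v/w)\big)\,dw .$$
This function is supported in $[1,\infty)$ and has the same moments as $\theta_0$. Moreover,
$$\|\theta\|_1\le C,\qquad v|\theta|+v^2|\theta'|\le C/J,\qquad\int v^k|D^l\theta|\le C_J^{k+l+1}M_kM_l.\tag{15}$$
In this appendix, constants that may depend on $J$ carry the subscript.

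*Step 2: one zero.* Let $\theta_\pm=e^{\pm iv}\theta$ and $\kappa=|1-\hat\theta(1)|^{-2}-1$. Define $\beta$ by
$$\Pi:=1-\hat\beta=(1-\hat\theta_+)(1-\hat\theta_-)(1+\kappa\hat\theta).$$
Then $\beta$ is real, is supported in $[1,\infty)$, and has integral zero. Taylor's formula for $\hat\theta$ at $0$ gives
$$|\Pi(\tau)|\le C_J^{k+1}(M_k/k!)\,\big||\tau|-1\big|^k.\tag{16}$$
By (15) and Leibniz's rule, $\int v^{l+3}|\phi^{(l)}|\le C_J^{l+1}M_l$ for $\phi=\theta,\theta_\pm$. Taking Fourier transforms, and then products, we obtain
$$|\partial_\tau^r(\tau\partial_\tau)^l\hat\beta(\tau)|\le C_J^{l+1}M_l(1+|\tau|)^{-2}\qquad(r\le3).\tag{17}$$

Put $N(\phi)=\sup_v\{v|\phi(v)|+|\int_0^v\phi|\}$. By (15) and an integration by parts, $N(\theta_\pm)\le C/J$, $\kappa=O(1/J)$ and $N(\theta)\le C$. Since $N(\phi*\psi)\le2\|\phi\|_1N(\psi)+2\|\psi\|_1N(\phi)$, it follows that $N(\beta)\le C/J$.

*Step 3: a sequence of zeros.* For fixed $\tau$, the seminorm
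$$\|\Phi\|_\tau=\sum_{r\le3}\sum_{l\ge0}\frac{\rho^l\,|\partial_\tau^r(\tau\partial_\tau)^l\Phi(\tau)|}{r!\,M_l}$$
is submultiplicative, by (7). For small $\rho=\rho(J)$, (17) and $\hat\beta(0)=0$ give
$$\|\hat\beta\|_\tau\le C_J(1+|\tau|)^{-2},\qquad\|\hat\beta(\cdot/T)\|_\tau\le C_J\Big[\min\Big(\frac{|\tau|}T,\frac T{|\tau|}\Big)+\frac1T\Big]\quad(T\ge1).$$
Consequently, the product of the factors $\Pi(\cdot/\Lambda^j)$ over any set of indices $j\ge0$ has seminorm at most $C_J$, uniformly in $\tau$ and $\Lambda\ge2$. For each $\tau$, the product over $j\ge1$ tends to one in the seminorm as $\Lambda\to\infty$.

Define $\phi$ by $\hat\phi(\tau)=\hat\beta(\tau)\prod_{j\ge1}\Pi(\tau/\Lambda^j)$. It is a uniform limit of real functions supported in $[1,\infty)$, and $\int\phi=0$. Fourier inversion gives
$$v^3|(D+1)^l\phi(v)|\le C_J^{l+1}M_l,\tag{18}$$
uniformly in $\Lambda$. By dominated convergence, $\sup v^3|\phi-\beta|\to0$ as $\Lambda\to\infty$. Hence $N(\phi)\le C/J$ for large $\Lambda$.

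*Step 4: the perturbation.* Write $\psi_T(v)=T\psi(Tv)$, and set
$$\tilde g=-\sum_{j\ge0}g*\phi_{\Lambda^j}.$$
We need the following estimate. Suppose that $g_0$ is supported in $[0,\infty)$ with $|g_0|+|Dg_0|+|D^2g_0|\le v^\gamma$, and that $\psi$ is continuous and supported in $[1,\infty)$, with $\int\psi=0$ and $|\psi|\le C_\psi v^{-3}$. Then
$$|g_0*\psi_T|+|D(g_0*\psi_T)|\le Cv^\gamma\min\{N(\psi),\,C_\psi/(Tv)\}\,\mathbb 1\{Tv\ge1\}.\tag{19}$$
By scaling we may take $T=1$. With $\Psi(v)=\int_0^v\psi$, we have $g_0*\psi=g_0'*\Psi$ and
$$(g_0*\psi)'(v)=\int_0^{v/2}g_0'(w)\psi(v-w)\,dw+g_0'(v/2)\Psi(v/2)+\int_0^{v/2}g_0''(v-w)\Psi(w)\,dw.$$
Splitting $g_0'*\Psi$ at $v/2$ as well, we bound the left side of (19) by
$$Cv^\gamma\Big\{\sup_{v/2\le w\le v}\big(|\Psi(w)|+w|\psi(w)|\big)+\frac1v\int_0^v|\Psi|\Big\}.$$
Since $\Psi$ vanishes on $[0,1]$ and $|\Psi|\le C_\psi v^{-2}$, (19) follows.

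Apply (19) with $\psi=\phi$. Use the first entry of the minimum for the least $j$ with $\Lambda^jv\ge1$, and the second entry for larger $j$. This gives
$$|\tilde g|+|D\tilde g|\le(C/J+C_J/\Lambda)\,v^\gamma\le\varepsilon v^\gamma$$
when first $J$ and then $\Lambda$ are large.

The operator $D+1$ commutes with scaling, obeys Leibniz's rule for convolutions, and maps $\phi$ and its iterates to functions with integral zero. So (7), (18) and (19) give $|(D+1)^k\tilde g|\le C_J^{k+1}M_kv^\gamma$. For $v\ge2\max\operatorname{supp}g$, (18) gives directly $|(D+1)^k(g*\phi_T)|\le C_J^{k+1}M_kT^{-2}v^{-3}$. Hence $\tilde g\in\mathcal A$, and its series converges in $L^1$.

Finally, the series of Fourier transforms telescopes:
$$\widehat{g+\tilde g}(t)=\hat g(t)\prod_{j\ge0}\Pi(t/\Lambda^j).$$
Bound the factor with $\Lambda^j=T$ by (16), and the product of the others by Step 3. ∎

## References

[1] Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *The Annals of Statistics* **49** 615–649.

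[2] Bierstone, E. and Milman, P. D. (2004). Resolution of singularities in Denjoy-Carleman classes. *Selecta Mathematica* **10** 1–28.

[3] Borwein, P., Erdélyi, T. and Kós, G. (1999). Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society* **79** 22–46.

[4] Bruna, J. (1980). An extension theorem of Whitney type for non quasi-analytic classes of functions. *Journal of the London Mathematical Society* **22** 495–505.

[5] Ćmiel, B. (2010). An adaptive wavelet shrinkage approach to the Spektor-Lord-Willis problem. *Journal of Multivariate Analysis* **101** 1458–1470.

[6] Ćmiel, B., Szkutnik, Z. and Wojdyła, J. (2018). Asymptotic confidence bands in the Spektor-Lord-Willis problem via kernel estimation of intensity derivative. *Electronic Journal of Statistics* **12** 194–223.

[7] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *The Annals of Statistics* **19** 633–667.

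[8] Dudek, A. and Szkutnik, Z. (2008). Minimax unfolding of the spheres size distribution from linear sections. *Statistica Sinica* **18** 1063–1080.

[9] Ehrenpreis, L. (1960). Solution of some problems of division, IV. *American Journal of Mathematics* **82** 522–588.

[10] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics* **19** 1257–1272.

[11] von Grudzinski, O. (1979). Examples of solvable and nonsolvable convolution equations in $\mathcal K'_p$, $p\ge1$. *Pacific Journal of Mathematics* **80** 561–574.

[12] Han, J. H. and Kim, D. Y. (1998). Determination of three-dimensional grain size distribution by linear intercept measurement. *Acta Materialia* **46** 2021–2028.

[13] Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, Berlin.

[14] van der Jagt, T., Jongbloed, G. and Vittorietti, M. (2024). Stereological determination of particle size distributions for similar convex bodies. *Electronic Journal of Statistics* **18**. arXiv:2305.02856.

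[15] Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. *The Annals of Statistics* **37** 2278–2300.

[16] Kiseľák, J. and Balúchová, G. (2019). On particle-size distribution of convex similar bodies in $\mathbb R^3$. arXiv:1912.01663.

[17] Lord, G. W. and Willis, T. F. (1951). Calculation of air bubble distribution from results of a Rosiwal traverse of aerated concrete. *A.S.T.M. Bulletin* **56** 177–187.

[18] Santaló, L. A. (1976). *Integral Geometry and Geometric Probability*. Addison-Wesley, Reading.

[19] Schneider, R. (2014). *Convex Bodies: The Brunn-Minkowski Theory*, 2nd ed. Cambridge University Press, Cambridge.

[20] Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* **8** 171–176.

[21] Spektor, A. G. (1950). Analysis of distribution of spherical particles in non-transparent structures. *Zavodskaja Laboratorija* **16** 173–177.

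[22] Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, Princeton.

[23] Wu, H. and Schmidt, P. W. (1974). The relation between the particle shape and the outer part of the small-angle X-ray scattering curve. *Journal of Applied Crystallography* **7** 131–146.
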